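\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand\R{{\mathbb R}}
\newcommand\cA{{\mathcal A}}
\newcommand\cP{{\mathcal P}}
\newcommand\one{{\mathbf 1}}
\newcommand\hs{\widehat{\sigma}}
\newcommand\uk{\underline{k}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{{\mathbb E}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\var}{var}
\newcommand{\CI}{\operatorname{CI}}
\renewcommand{\epsilon}{\varepsilon}

\title{Distribution-free inference after the selection of arbitrary regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

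\begin{document}
\maketitle

\begin{abstract}
Inference on regions chosen from the data calls for confidence intervals that hold simultaneously over all candidate regions. We study this problem when an arbitrary signal is observed once, in exchangeable noise of unknown distribution. We prove that the quantile of the scan statistic under random permutations of the raw data, multiplied by $1+\eta$ and increased by a constant times the influence of a single observation, yields valid simultaneous intervals for any family of contrasts between regions. The guarantee holds at error level $\alpha$ for every sample size $n>1/\alpha$. It requires no moment assumption, no structure on the signal and no bound on the complexity of the family. The uncorrected quantile is a lower bound, at every data vector, for all valid thresholds that are symmetric in the observations. We also give a version with explicit constants. Finally, for i.i.d.\ noise with finite variance, we obtain asymptotic intervals for the average signal over every family of regions of macroscopic size, including families for which Gaussian calibration has vanishing coverage. Combined with a suitably consistent denoiser, they attain the width available to an oracle who knows the noise distribution.
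\end{abstract}

MSC 62G15; 62G09, 62J15, 60E15.

\section{Introduction}

When the same observations serve to choose a parameter and then to estimate it, ordinary confidence intervals lose their coverage. The PoSI principle of \cite{Berk13} restores it, whatever the selection rule, by covering at once all the parameters that could have been chosen.

Bontemps, Bachoc and Neuvial \cite{BBN25} apply this principle to the average signal over a selected region, with genomics and brain imaging in mind. They allow an arbitrary signal and i.i.d.\ noise with finite variance. Their regions are intervals or rectangles of macroscopic size, and their guarantee is asymptotic, through Donsker's theorem. They leave open the treatment of non-parametric regions, and of families whose complexity grows with the sample size.

A first line of work addresses such questions by approximating the distribution of a maximum. Functional limit theorems cover fixed families of sets under entropy conditions \cite{AP86}. Gaussian and bootstrap approximations cover growing families, under conditions linking their cardinality to the tails of the noise \cite{CCK13,Kuchibhotla20}. Deng \cite{Deng20} showed that a slight inflation of the bootstrap quantile weakens these conditions considerably, although a restriction on the cardinality remains. Gaussian critical values can fail when short intervals are scanned, even under sub-Gaussian noise \cite{KM25}. For a fixed number of targets, an unknown mean can be accommodated by overestimating the variance \cite{BPS20}, and \cite{BBN25} use the same device. Non-asymptotic resampling bounds are available when replicated observations with a common mean are at hand \cite{ABR10,MS26}, which is not the case here.

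A second line of work calibrates scan statistics by permutation \cite{Olshen04,ACTW18,WP22}. This is exact in finite samples for any family of regions, but the argument applies to the hypothesis that the signal is constant. Extensions such as \cite{LB21} assume a correct linear model. When a signal is present, permuted data no longer have the distribution of the noise, so the usual proof of simultaneous validity breaks down; see \cite[Appendix D.2]{DTN22}.

The purpose of this paper is to show that the permutation threshold is nevertheless essentially valid for \emph{every} signal. We prove that
\[
(1+\eta)\times(\text{permutation quantile})+C\times(\text{largest influence of one observation})
\]
gives simultaneous confidence intervals for any family of contrasts and any exchangeable noise. The constant $C$ depends only on $\eta>0$ and on the error level. Thus, when no single observation is influential, simultaneous inference on an arbitrary signal costs no more, to first order, than testing for its absence. The same tools answer the coverage question of \cite{BBN25} for all families of regions, under their assumptions on the noise and on the sizes of the regions.

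The proof has two parts. First, the observations approximately majorize the noise, in the sense of Hardy, Littlewood and P\'olya. This strengthens the familiar fact that a signal inflates the empirical variance. Majorization compares expectations of convex functions, but in general it does not compare quantiles. The second part shows that it does compare the upper quantiles of all scan statistics, up to the two corrections above. For this we adapt to non-Gaussian processes the multiscale clustering used by De, Nadimpalli, O'Donnell and Servedio \cite{DNOS24} to sparsify Gaussian suprema.

Section~\ref{sec:setting} fixes the framework and Section~\ref{sec:main} states the finite-sample results. Section~\ref{sec:appli} applies them to segmentation and to variable selection. Section~\ref{sec:proofs} contains their proofs. Section~\ref{sec:ext} extends the method to residuals and to regional means, and compares it with the oracle.

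\section{Setting and notation}\label{sec:setting}

\subsection{Inference for arbitrary regions}

For $n\geq2$, we observe
\[
Y=\mu+\epsilon\in\R^n,
\]
where $\mu$ is deterministic and $\epsilon$ is exchangeable: its distribution is invariant under permutations of the coordinates. This includes i.i.d.\ noise with any distribution. The indices may label the sites of a domain of any dimension, and a region is any non-empty set $I$ of indices. We write $\mu_I$ for the average of $\mu$ over $I$.

The targets are the quantities $\ip a\mu$, where $a$ ranges over a finite deterministic set $\cA\subset\R^n$, normalized by $\max_{a\in\cA}\|a\|_2=1$. Up to known factors, the regional mean $\mu_I$ and the difference $\mu_I-\mu_J$ between two disjoint regions correspond to
\[
a_I=\frac{\one_I}{\sqrt{|I|}},\qquad
a_{I,J}=\Big(\frac1{|I|}+\frac1{|J|}\Big)^{-1/2}\Big(\frac{\one_I}{|I|}-\frac{\one_J}{|J|}\Big).
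\]
Weights depending on the region may be absorbed into these vectors.

A vector whose coordinates sum to zero, such as $a_{I,J}$, is called a \emph{contrast}. Only contrasts are identifiable under exchangeability, since a constant can be moved from $\mu$ to $\epsilon$. Even for centered i.i.d.\ noise, there is no useful distribution-free interval for a mean in finite samples \cite{BS56}. We therefore treat contrasts first, and return to regional means in Remark~\ref{rem:sym} and Section~\ref{sec:ext}.

\subsection{PoSI approach}

Fix an error level $\alpha\in(0,1/2)$, and set
\[
N(x)=\max_{a\in\cA}|\ip ax|,\qquad L=\max_{a\in\cA}\|a\|_\infty .
\]
Then $N$ is a seminorm, $N(x)\leq L\|x\|_1$ and $L\geq n^{-1/2}$. For the vectors $a_I$ and $a_{I,J}$, we have $L\leq \ell^{-1/2}$ if all regions contain at least $\ell$ sites.

A threshold is a measurable function $K:\R^n\to[0,\infty)$. It defines the intervals
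\[
\CI_a=\big[\ip aY\pm K(Y)\big],\qquad a\in\cA,
\]
which all cover their targets exactly when $N(\epsilon)\leq K(Y)$. We call $K$ \emph{valid} if
\[
\Pr\big(N(\epsilon)>K(Y)\big)\leq\alpha\quad\text{for every $\mu\in\R^n$ and every exchangeable $\epsilon$.}
\]

\subsection{Permutation quantiles}

For $x\in\R^n$, let $\bar x$ be its average and let $x^\circ=x-\bar x\one$. We use three measures of spread:
\[
\osc(x)=\max_ix_i-\min_ix_i,\qquad \hs(x)^2=\frac{\|x^\circ\|_2^2}{n-1},\qquad \Delta(x)=\frac{\|x^\circ\|_1}{n}.
\]
Replacing one observation by the value of another changes $N(Y)$ by at most $L\osc(Y)$. This is the influence referred to in the introduction.

Let $\pi$ be a uniform random permutation, independent of everything else, and let $x_\pi=(x_{\pi(i)})_{i\leq n}$. For fixed $x$, the permutation quantile and the corresponding tail mean are
\[
q_\alpha(x)=\inf\big\{t:\Pr(N(x_\pi)>t)\leq\alpha\big\},\qquad
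\bar q_\alpha(x)=\frac1\alpha\int_0^\alpha q_u(x)\,du\ \geq\ q_\alpha(x).
\]
Both can be evaluated by Monte Carlo, by running the scan on shuffled copies of $x$. Finally, $\xi$ denotes a standard normal variable, $\zeta_\alpha$ is defined by $\Pr(\xi>\zeta_\alpha)=\alpha$, and $c_\alpha=\E[\xi-\zeta_\alpha\mid\xi>\zeta_\alpha]$.

\section{Finite-sample guarantees}\label{sec:main}

Throughout this section, $\cA$ consists of contrasts.

\begin{thm}[Validity of the permutation threshold for every signal]\label{thm:main}
For every $\alpha\in(0,1/2)$ and $\eta>0$, there is a constant $C=C(\alpha,\eta)$ such that, for every $n>1/\alpha$ and every family $\cA$ of contrasts, the threshold
\begin{equation}\label{eq:K}
K(Y)=(1+\eta)\,q_\alpha(Y)+C\,L\osc(Y)
\end{equation}
is valid.
\end{thm}

Call a threshold symmetric if it is unchanged when the observations are permuted. Examples are \eqref{eq:K} and the multiples of $\hs(Y)$ suggested in \cite{BBN25}.

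\begin{prop}[Sharpness]\label{prop:sharp}
\leavevmode
\begin{enumerate}[(i)]
\item Every valid symmetric threshold satisfies $K(y)\geq q_\alpha(y)$ for all $y\in\R^n$.
\item If $n<1/\alpha$, no threshold is valid.
\item Any constants for which Theorem~\ref{thm:main} holds satisfy $\liminf_{\eta\to0}\eta\,C(\alpha,\eta)>0$. In particular, neither correction in \eqref{eq:K} can be removed.
\end{enumerate}
\end{prop}

The constant of Theorem~\ref{thm:main} comes from a compactness argument, and we give no numerical value for it. The next threshold is fully explicit, at the price of replacing the quantile by the tail mean.

\begin{thm}[An explicit threshold]\label{thm:explicit}
Let $\beta\in(0,\alpha/2)$ and $n\geq2/\beta$. Write $\bar q=\bar q_{\alpha-2\beta}(Y)$. The threshold
\begin{equation}\label{eq:Kex}
K'(Y)=\bar q+2\,\hs(Y)\sqrt{\frac{L\,\bar q}{\beta\,\Delta(Y)}},
\end{equation}
with $K'(Y)=0$ for constant $Y$, is valid. Moreover, for every $\eta>0$ and every $\beta\leq\beta_0(\alpha,\eta)$, where $\beta_0>0$,
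\[
K'(y)\leq(1+\eta)\big(q_\alpha(y)+c_\alpha\hs(y)\big)+C'(\alpha,\eta,\beta)\,L\osc(y)\quad\text{for all }y\in\R^n .
\]
\end{thm}

For $\alpha=0.05$ we have $c_\alpha<0.42$. To first order, explicit constants therefore cost less than half a standard deviation, however rich the family is.

\begin{corol}[Simultaneous confidence intervals for the selected regions]\label{corol}
Use the threshold of Theorem~\ref{thm:main} or of Theorem~\ref{thm:explicit}. For any procedure selecting a subset $\widehat\cA\subset\cA$ from the data,
\[
\Pr\big(\exists a\in\widehat\cA:\ \ip a\mu\notin\CI_a\big)\leq\alpha .
\]
\end{corol}

\begin{rem}\label{rem:negligible}
Suppose that $n\to\infty$ and $L\osc(Y)/\hs(Y)\to0$ in probability. For a unit contrast $a$ and non-constant $y$, the Kolmogorov distance between $\ip a{y_\pi}/\hs(y)$ and $\xi$ is at most a universal multiple of $L\osc(y)/\hs(y)$ \cite{Bolthausen84}. Hence $L\osc(Y)=o_P(q_\alpha(Y))$. By Theorem~\ref{thm:main} with $\eta/2$, the threshold $(1+\eta)q_\alpha(Y)$ then has asymptotic error level at most $\alpha$, and the value of $C$ is not needed.

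This covers bounded signals in non-degenerate i.i.d.\ noise with a finite moment of order $p\geq2$, when all regions have at least $\delta n^{2/p}$ sites for some $\delta>0$. Indeed $\max_i|\epsilon_i|=o_P(n^{1/p})$, and $\hs(Y)$ stays away from zero by Lemma~\ref{lem:scale} below. The shapes and the number of the regions play no role.
\end{rem}

\begin{rem}\label{rem:sym}
If the law of $\epsilon$ is also invariant under sign changes of its coordinates, regional means can be covered in finite samples. The estimation error of $\mu_I$ is the error of the contrast $\mu_I-\bar\mu$, plus $\bar\epsilon$. Let $t^2=2\log(2/\beta)<n$. Hoeffding's inequality gives $n^2\bar\epsilon^2\leq t^2\|\epsilon\|_2^2$ with probability at least $1-\beta$. Together with Lemma~\ref{lem:scale}, this yields $\bar\epsilon^2\leq2t^2\hs(Y)^2/(n-t^2)$ with probability at least $1-\beta-2/(n+1)$.
\end{rem}

\section{Application to segmentation and variable selection}\label{sec:appli}

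\subsection{Simultaneous confidence intervals on jumps}

Let $\cA$ contain $a_{I,J}$ for all adjacent intervals $I,J$ of length at least $\ell$. By Corollary~\ref{corol}, the intervals
\[
\Big[Y_I-Y_J\pm K(Y)\sqrt{1/|I|+1/|J|}\Big],
\]
where $Y_I$ is the average of $Y$ over $I$, cover all the jumps $\mu_I-\mu_J$ with probability at least $1-\alpha$. They may be reported for any number of competing segmentations. If a breakpoint is retained when its interval excludes zero, the probability of retaining any null jump, or of giving any jump the wrong sign, is at most $\alpha$. This is a finite-sample counterpart of the breakpoint test of \cite{BBN25}. It does not need a finite variance, nor a signal that is really piecewise constant.

\subsection{Selection of covariates}

In the regression setting of \cite{Berk13}, the target attached to a covariate in a submodel is proportional to $\ip a\mu$, where $a$ is the normalized residual of this covariate on the other ones in the submodel. If every submodel contains an intercept, these vectors are contrasts, and $L^2$ is at most the largest leverage in the submodels. Corollary~\ref{corol} thus gives finite-sample PoSI intervals for slopes, with any number of covariates and of submodels. It dispenses with both the Gaussian errors and the independent variance estimator assumed in \cite{Berk13}.

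\section{Proofs}\label{sec:proofs}

\subsection{Classical tools}

For $0\leq k\leq n$, let $\uk=\min(k,n-k)$, and let $T_k(x)$ be the sum of the $k$ largest coordinates of $x^\circ$. We recall four known results.

\begin{enumerate}[(F1)]
\item \emph{Majorization} \cite[Chapter 2]{MOA11}. If $T_k(x)\leq T_k(z)$ for all $k$, then $x^\circ$ is a convex combination of permutations of $z^\circ$.
\item \emph{Talagrand's inequality} \cite[Theorems 1.1 and 1.2]{KR05}. Let $X$ have independent centered coordinates, and let $B\subset\R^n$ be finite, with $|b_iX_i|\leq\tau$ for all $b\in B$ and all $i$. Put $Z=\max_{b\in B}\ip bX$ and $v=\max_{b\in B}\var\ip bX+2\tau\E Z$. Then $\Pr(|Z-\E Z|\geq t)\leq2\exp(-t^2/(2v+3\tau t))$ for $t>0$.
\item \emph{Sudakov minoration and majorizing measures} \cite[Chapter 2]{Talagrand21}. Let $(G_l)_{l\leq M}$ be a centered Gaussian vector, and equip the indices with the distance $\|G_l-G_{l'}\|_{L^2}$. There is a universal $C_0$ with the following properties. If distinct indices are at distance at least $t$, then $t\sqrt{\log M}\leq C_0\E\max_lG_l$. In general, there are partitions $\cP_h$, $h\geq0$, of the indices into at most $2^{2^h}$ parts such that $\sum_h2^{h/2}\diam\cP_h(l)\leq C_0\E\max_{l'}G_{l'}$ for every $l$. Here $\cP_h(l)$ is the part containing $l$.
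\item \emph{Gaussian isoperimetry} \cite[Section 1.1]{LT91}. An $s$-Lipschitz function of a standard Gaussian vector has the law of $g(\xi)$, for a non-decreasing $s$-Lipschitz function $g$.
\end{enumerate}

The map $x\mapsto T_k(x)$ is subadditive and positively homogeneous. The sequence $k\mapsto T_k(x)$ is concave, vanishes at $0$ and $n$, and has maximum $\|x^\circ\|_1/2$. Consequently
\begin{equation}\label{eq:T}
\tfrac12\uk\,\Delta(x)\leq T_k(x)\leq\min\big(\uk\|x^\circ\|_\infty,\tfrac12\|x^\circ\|_1\big),\qquad \osc(x)=T_1(x)+T_{n-1}(x).
\end{equation}
Writing $\|x^\circ\|_2^2=\sum_ix_i^\circ(x_i-m)$, where $m$ is the midpoint of the range of $x$, we get
\begin{equation}\label{eq:spread}
\hs(x)^2\leq\Delta(x)\osc(x)\leq\osc(x)^2 .
\end{equation}
We also use the elementary moments
\begin{equation}\label{eq:var}
\E\ip b{x^\circ_\pi}=0,\qquad\E\ip b{x^\circ_\pi}^2=\|b^\circ\|_2^2\,\hs(x)^2 .
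\end{equation}

Write $x\preceq_{\gamma,d}y$ when $T_k(x)\leq(1+\gamma)T_k(y)+d$ for all $k$, where $\gamma,d\geq0$. In that case let $y^\downarrow$ be the non-increasing rearrangement of $y^\circ$, let $(e_i)$ be the canonical basis, and put
\begin{equation}\label{eq:z}
z=(1+\gamma)y^\downarrow+d\,(e_1-e_n).
\end{equation}
Then $T_k(z)=(1+\gamma)T_k(y)+d$ for $0<k<n$, so (F1) applies to $x$ and $z$.

Finally, let $x^*$ denote a bootstrap sample from $x^\circ$: its $n$ coordinates are drawn independently and uniformly among those of $x^\circ$. For every convex $\Psi:\R^n\to\R$,
\begin{equation}\label{eq:convex}
\E\Psi(x^\circ_\pi)\leq\E\Psi(z_\pi),\qquad\E\Psi(x^*)\leq\E\Psi(z^*).
\end{equation}
The first inequality follows from (F1) and convexity. Applied to functions of one coordinate, it gives $\E\psi(x^*_1)\leq\E\psi(z^*_1)$ for convex $\psi$. The second follows by replacing the coordinates one at a time.

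\subsection{The observations majorize the noise}

In the next two proofs we condition on the order statistics of $\epsilon$. We may thus assume that $\epsilon$ is a uniform random permutation of a fixed vector.

\begin{lem}\label{lem:scale}
Let $\rho\in(0,1)$. With probability at least $1-1/(1+(n-1)\rho^2)$,
\[
\max\big(\hs(\mu),\hs(\epsilon)\big)\leq\hs(Y)/\sqrt{1-\rho^2}.
\]
In particular, this maximum is at most $\sqrt2\,\hs(Y)$ with probability at least $1-2/(n+1)$.
\end{lem}

\begin{proof}
Let $s=\|\mu^\circ\|_2$ and $t=\|\epsilon^\circ\|_2$. By \eqref{eq:var} and Cantelli's inequality, $\ip{\mu^\circ}{\epsilon^\circ}\geq-\rho st$ with the stated probability. Then $\|Y^\circ\|_2^2\geq s^2+t^2-2\rho st\geq(1-\rho^2)\max(s,t)^2$.
\end{proof}

\begin{lem}\label{lem:major}
For $\gamma,\beta\in(0,1)$ there is $C_1=C_1(\gamma,\beta)\geq1$ such that
\[
\Pr\big(\epsilon\preceq_{\gamma,\,C_1\osc(Y)}Y\big)\geq1-\beta-\frac2{n+1}.
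\]
\end{lem}

\begin{proof}
We may assume that neither $\mu$ nor $\epsilon$ is a constant vector. Let $\nu$ list the sites by decreasing value of $\epsilon$, with ties broken at random. It is a uniform permutation. Summing $Y^\circ$ over the first $k$ sites gives
\begin{equation}\label{eq:bridge}
T_k(Y)\geq T_k(\epsilon)+S_k,\qquad S_k=\sum_{i\leq k}\mu^\circ_{\nu(i)} .
\end{equation}
The sequence $S_k/(n-k)$, $k<n$, is a martingale. Doob's inequality and \eqref{eq:var} give $\E\max_{k\leq m}S_k^2\leq8m\,\hs(\mu)^2$ for $m\leq n/2$. The same bound holds for the reversed sequence $S_{n-k}$. Splitting the values of $\uk$ into dyadic blocks, we obtain for $\theta,d>0$
\[
\Pr\big(\exists k:|S_k|>\theta\uk+d\big)\leq2\sum_{j\geq0}\frac{8\cdot2^{j+1}\hs(\mu)^2}{(\theta2^j+d)^2}\leq\frac{128\,\hs(\mu)^2}{\theta d}.
\]
Take $\lambda=\gamma/(1+\gamma)$, $\theta=\lambda\Delta(\mu)/2$ and $d=D\osc(\mu)$, with $D=1024/(\lambda\beta)$. By \eqref{eq:spread}, the last probability is at most $\beta/4$. Outside this event, \eqref{eq:T} and \eqref{eq:bridge} give, for all $k$,
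\[
T_k(\epsilon)\leq T_k(Y)+\lambda T_k(\mu)+D\osc(\mu).
\]
Now list the sites by decreasing value of $\mu$ instead. The same argument shows that, outside an event of probability $\beta/4$, for all $k$,
\[
T_k(\mu)\leq T_k(Y)+\lambda T_k(\epsilon)+D\osc(\epsilon).
\]
Substitute this into the previous inequality. Since $1/(1-\lambda)=1+\gamma$,
\[
T_k(\epsilon)\leq(1+\gamma)\big[T_k(Y)+D\max(\osc(\mu),\osc(\epsilon))\big].
\]

It remains to bound the two ranges. We have $\osc(\epsilon)\leq\osc(Y)+|\mu_{\nu(1)}-\mu_{\nu(n)}|$, and the last term has second moment $2\hs(\mu)^2$. Hence $\osc(\epsilon)\leq\osc(Y)+\hs(\mu)\sqrt{8/\beta}$ outside an event of probability $\beta/4$. The same holds with $\mu$ and $\epsilon$ exchanged. By Lemma~\ref{lem:scale} and \eqref{eq:spread}, outside a further event of probability $2/(n+1)$, both ranges are at most $(1+4/\sqrt\beta)\osc(Y)$.
\end{proof}

\subsection{Sampling with and without replacement}

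\begin{lem}\label{lem:boot}
For every $x\in\R^n$ there is a random variable $\chi\geq0$, depending on $x^*$, with $\E\chi\leq\osc(x)$ and
\begin{equation}\label{eq:chi}
|T_k(x^*)-T_k(x)|\leq\theta\,T_k(x)+\chi/\theta\qquad\text{for all $k$ and all $\theta>0$.}
\end{equation}
If $\cA$ consists of contrasts, then for $\theta\in(0,1)$ and $t\geq0$,
\begin{equation}\label{eq:sandwich}
\begin{aligned}
\E\big(N(x^*)-t\big)_+&\leq\E\big((1+\theta)N(x_\pi)-t\big)_++2L\osc(x)/\theta,\\
\E\big((1-\theta)N(x_\pi)-t\big)_+&\leq\E\big(N(x^*)-t\big)_++2L\osc(x)/\theta .
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
Let $J(u)$ and $J^*(u)$ count the coordinates of $x^\circ$ and of $x^*$ that exceed $u$. With $B_k(j)=\min(j,k)-jk/n$, we have
\[
T_k(x)=\int B_k(J(u))\,du,\qquad T_k(x^*)=\int B_k(J^*(u))\,du .
\]
Both integrals may be restricted to the interval on which $0<J(u)<n$, whose length is $\osc(x)$. The function $B_k$ is concave on $[0,n]$, and $0\leq B_k(j)\leq\underline j$. Therefore, for $0<j<n$ and $0\leq j'\leq n$,
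\[
|B_k(j')-B_k(j)|\leq|j'-j|\,B_k(j)/\underline j\leq|j'-j|\sqrt{B_k(j)/\underline j}.
\]
By the Cauchy--Schwarz inequality, $|T_k(x^*)-T_k(x)|\leq\sqrt{\chi T_k(x)}$, where
\[
\chi=\int_{0<J<n}\frac{(J^*(u)-J(u))^2}{\min(J(u),n-J(u))}\,du .
\]
As $J^*(u)$ is binomial with parameters $n$ and $J(u)/n$, the integrand has expectation at most $1$. This proves \eqref{eq:chi}.

In particular, $x^*\preceq_{\theta,\chi/\theta}x$ and $(1-\theta)x\preceq_{0,\chi/\theta}x^*$. For each relation, apply the first inequality of \eqref{eq:convex} to $\Psi=(N-t)_+$, conditionally on $x^*$. The last term of \eqref{eq:z} changes $\Psi$ by at most $2L\chi/\theta$. Since $(x^*)_\pi$ has the law of $x^*$, and $N$ is unaffected by centering, taking expectations gives \eqref{eq:sandwich}.
\end{proof}

\subsection{From majorization to quantiles}

Let $q^*_\alpha(x)=\inf\{t:\Pr(N(x^*)>t)\leq\alpha\}$ be the bootstrap quantile. The following deterministic statement is the core of the paper.

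\begin{prop}[Comparison of quantiles]\label{prop:compare}
For $\alpha\in(0,1/2)$ and $\eta>0$, there is $\gamma\in(0,\alpha)$ with the following property. For every $n$, every $\cA$, and all $x,y\in\R^n$ and $d\geq\osc(y)$ such that $x\preceq_{\gamma,d}y$,
\begin{equation}\label{eq:compare}
q^*_{\alpha-\gamma}(x)\leq(1+\eta)\,q^*_{\alpha+\gamma}(y)+Ld/\gamma .
\end{equation}
If $\cA$ consists of contrasts, $q^*$ may be replaced by $q$ on either side or on both, and
\begin{equation}\label{eq:compareES}
\bar q_{\alpha-\gamma}(x)\leq(1+\eta)\,q_{\alpha+\gamma}(y)+c_\alpha\hs(y)+Ld/\gamma .
\end{equation}
\end{prop}

\begin{proof}
Otherwise, one of these inequalities fails along a sequence of instances $(n,\cA,x,y,d,\gamma)$ with $\gamma\to0$. We omit the index of the sequence, and pass to subsequences when needed. We may assume that $\cA=-\cA$.

\emph{Step 1: normalization.} Define $z$ by \eqref{eq:z}. We have $d>0$, since otherwise $x^\circ=y^\circ=0$ and no inequality fails. Thus $z\neq0$, and we rescale $x,y,d$ so that $\E N(z^*)=1$. Note that $\osc(x)\leq\osc(z)\leq4d$.

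By \eqref{eq:convex}, $\E N(x^*)\leq1$. For contrasts, \eqref{eq:sandwich} with $\theta=1/2$ and $t=0$ also gives $\E N(x_\pi)\leq2+32Ld$. The left-hand side of the failing inequality is therefore at most $(2+32Ld)/(\alpha-\gamma)$. It exceeds $Ld/\gamma$, so
\[
\tau:=4Ld\longrightarrow0 .
\]
All the summands $a_ix_i^*$ and $a_iz_i^*$, for $a\in\cA$, are bounded by $\tau$.

Let $s_x$ and $s_z$ be the standard deviations of $x_1^*$ and $z_1^*$. By \eqref{eq:convex}, $s_x\leq s_z$. Take $a\in\cA$ with $\|a\|_2=1$. If $s_z\to\infty$ along a subsequence, then $\ip a{z^*}/s_z$ converges in law to $\xi$ by Lindeberg's theorem, which contradicts $\E|\ip a{z^*}|\leq1$. We may thus assume that $s_z\to s<\infty$ and $s_x\to\lambda s$, with $\lambda\in[0,1]$.

\emph{Step 2: limit laws.} By (F2), the sequences $N(x^*)$ and $N(z^*)$ are uniformly integrable. We may assume that they converge in law to variables $U$ and $V$, and then $\E V=1$. Drawing $y^*$ from $y^\downarrow$ and $z^*$ from $z$ with the same indices gives $\E|N(z^*)-(1+\gamma)N(y^*)|\leq2Ld$. So $N(y^*)$ also converges in law to $V$, with convergence of the means.

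For contrasts, pass to the limit in \eqref{eq:sandwich} and then let $\theta\to0$. For every $t\geq0$, this gives
\[
\E(N(x_\pi)-t)_+\to\E(U-t)_+,\qquad\E(N(y_\pi)-t)_+\to\E(V-t)_+ .
\]
These functions of $t$ are convex, so their right derivatives converge wherever the limit is differentiable. Hence $N(x_\pi)$ and $N(y_\pi)$ converge in law to $U$ and $V$. The means converge too, so the quantile functions converge in $L^1(0,1)$.

\emph{Step 3: approximation by finite maxima.} The clustering in this step follows \cite{DNOS24}. Choose in each instance $M$ vectors $a^1,\dots,a^M\in\cA$, with $M$ fixed. Along a subsequence their Gram matrices converge. By Lindeberg's theorem,
\begin{equation}\label{eq:clt}
(\ip{a^l}{z^*})_{l\leq M}\Longrightarrow G,\qquad(\ip{a^l}{x^*})_{l\leq M}\Longrightarrow\lambda G,
\end{equation}
for a centered Gaussian vector $G$. By Fatou's lemma, $\E\max_l|G_l|\leq1$. Equip $\cA$ with the distance $s_z\|a-a'\|_2$. The first part of (F3) then shows that, for each $t>0$, the cardinalities of the $t$-separated subsets of $\cA$ are bounded along the sequence.

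Fix $\rho\in(0,1)$ and let $H=\lceil C_0/\rho\rceil$. Along a subsequence, we can take for $a^1,\dots,a^M$ a $\rho2^{-H/2}$-net of $\cA$ of fixed size satisfying \eqref{eq:clt}. Let $\cP_h$ be the partitions given by (F3) for $G$. Call \emph{cell} a pair $c=(h,P)$ such that
\[
h\leq H,\qquad P\in\cP_h,\qquad\diam P\leq\rho2^{-h/2}.
\]
Every index $l$ lies in some cell, since otherwise the sum in (F3) would exceed $(H+1)\rho>C_0$. For each cell choose $l\in P$, and put $a^c=a^l$, $G_c=G_l$ and
\[
\cA_c=\big\{a\in\cA:s_z\|a-a^c\|_2\leq3\rho2^{-h/2}\big\},\qquad R_c(w)=\max_{a\in\cA_c}\ip{a-a^c}w .
\]
The distances between the points of the net converge to those of $G$. So the sets $\cA_c$ eventually cover $\cA$, and then
\begin{equation}\label{eq:cells}
N(w)=\max_c\big(\ip{a^c}w+R_c(w)\big)\qquad\text{for all }w\in\R^n .
\end{equation}
Each $R_c$ is convex, and $0\leq R_c\leq2N$. Using \eqref{eq:convex}, we may assume that
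\[
\E R_c(x^*)\to m'_c,\qquad\E R_c(z^*)\to m_c,\qquad m'_c\leq m_c .
\]
Apply (F2) to $R_c(w)$, for $w=x^*$ or $w=z^*$. The summands are bounded by $2\tau\to0$, and the variances by $9\rho^22^{-h}$. There is a fixed number of cells, so
\[
\limsup\Pr\big(\exists c:|R_c(w)-\E R_c(w)|\geq\sqrt\rho\big)\leq\omega(\rho):=2\sum_{h\geq0}2^{2^h}e^{-2^h/(18\rho)} .
\]
By \eqref{eq:clt} and \eqref{eq:cells}, the laws of $U$ and $V$ are within L\'evy distance $\sqrt\rho+\omega(\rho)$ of those of
\[
U_\rho=\max_c(\lambda G_c+m'_c)\qquad\text{and}\qquad V_\rho=\max_c(G_c+m_c),
\]
respectively. As $\omega(\rho)\to0$, we conclude that $U_\rho\Longrightarrow U$ and $V_\rho\Longrightarrow V$ when $\rho\to0$.

\emph{Step 4: comparison of the limits.} Let $m=\max_cm_c$. Since $m'_c\leq m_c$,
\[
U_\rho\leq\lambda V_\rho+(1-\lambda)m\leq\max(V_\rho,m).
\]
Considering a cell with $m_c=m$, we see that $\Pr(V_\rho\geq m)\geq1/2$. Every quantile of $V_\rho$ of order greater than $1/2$ is thus at least $m$. By the last display, it is also at least the corresponding quantile of $U_\rho$.

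Each $G_c$ has variance at most $s^2$. By (F4), $U_\rho$ and $V_\rho$ have the laws of $f_\rho(\xi)$ and $g_\rho(\xi)$, for non-decreasing $s$-Lipschitz functions $f_\rho$ and $g_\rho$. We have just shown that $f_\rho\leq g_\rho$ on $(0,\infty)$. These properties pass to the limit of the quantile functions as $\rho\to0$. Hence $U$ and $V$ have the laws of $f(\xi)$ and $g(\xi)$, where $f$ and $g$ are non-decreasing and $s$-Lipschitz, and
\begin{equation}\label{eq:fg}
f\leq g\quad\text{on }(0,\infty).
\end{equation}
Moreover, $g(\zeta_\alpha)>0$. Indeed, if $s=0$, then $g$ is constant and equal to $\E V=1$. If $s>0$, then \eqref{eq:clt} for a unit vector of $\cA$ shows that $V$ stochastically dominates $s|\xi|$.

\emph{Step 5: conclusion.} The quantile functions of $U$ and $V$ are continuous. By Step 2, the quantiles of $x$ and $y$ in \eqref{eq:compare}, or in any of its variants, converge to $f(\zeta_\alpha)$ and $g(\zeta_\alpha)$. Failure of such an inequality gives $f(\zeta_\alpha)\geq(1+\eta)g(\zeta_\alpha)>g(\zeta_\alpha)$. This contradicts \eqref{eq:fg}, because $\zeta_\alpha>0$.

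The left-hand side of \eqref{eq:compareES} converges to $\E[f(\xi)\mid\xi>\zeta_\alpha]\leq g(\zeta_\alpha)+c_\alpha s$. On the other hand, $s_z\leq(1+\gamma)\hs(y)+d\sqrt{2/n}$ and $d/\sqrt n\leq Ld\to0$, so $\liminf\hs(y)\geq s$. The lower limit of the right-hand side is thus at least $(1+\eta)g(\zeta_\alpha)+c_\alpha s$. So \eqref{eq:compareES} cannot fail along the sequence either.
\end{proof}

\subsection{Proofs of the results of Section~\ref{sec:main}}

By exchangeability, for every $u\in(0,1)$,
\begin{equation}\label{eq:exact}
\Pr\big(N(\epsilon)>q_u(\epsilon)\big)\leq u .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\gamma$ from Proposition~\ref{prop:compare}, and suppose first that $n\geq4/\gamma$. By Lemma~\ref{lem:major} with $\beta=\gamma/2$, we have $\epsilon\preceq_{\gamma,C_1\osc(Y)}Y$ with probability at least $1-\gamma$. On this event, Proposition~\ref{prop:compare} gives
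\[
q_{\alpha-\gamma}(\epsilon)\leq(1+\eta)q_\alpha(Y)+(C_1/\gamma)L\osc(Y).
\]
We conclude with \eqref{eq:exact} at $u=\alpha-\gamma$.

Now let $1/\alpha<n<4/\gamma$. Choose $\rho<1$, depending only on $\alpha$, such that $1+(n'-1)\rho^2\geq1/\alpha$ for all integers $n'>1/\alpha$. By Lemma~\ref{lem:scale}, with probability at least $1-\alpha$,
\[
N(\epsilon)\leq L\|\epsilon^\circ\|_1\leq Ln\,\hs(\epsilon)\leq\frac{4}{\gamma\sqrt{1-\rho^2}}\,L\osc(Y).
\]
Take for $C$ the larger of the two constants.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) Take $\mu=0$ and $\epsilon=y_\pi$. Then $K(Y)=K(y)$, and validity gives $\Pr(N(y_\pi)>K(y))\leq\alpha$.

(ii) Choose $i$ with $N(e_i)>0$. Take $\mu=-te_i$ and $\epsilon=t(e_i)_\pi$, where $tN(e_i)>K(0)$. With probability $1/n>\alpha$, we have $Y=0$ and $N(\epsilon)>K(Y)$.

(iii) Validity of \eqref{eq:K} is unaffected by rescaling $\cA$. For even $n$, we may therefore take $\cA=\{(\one_I)^\circ:|I|=n/2\}$. Then $L=1/2$ and $q_\alpha=N=T_{n/2}$. Let $\mu$ have coordinates $\pm1/2$ and let $\epsilon$ be a uniformly permuted vector with coordinates $\pm1$, both summing to zero. We have $N(\epsilon)=n/2$, $\osc(Y)\leq3$ and
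\[
q_\alpha(Y)=n/2+S,\qquad S=\sum_{i:\epsilon_i=1}\mu_i .
\]
Coverage fails if $S<-\eta n/2-3C/2$, and $4S/\sqrt n\Longrightarrow\xi$ by the hypergeometric central limit theorem. Suppose that $\eta C\to0$ along a sequence $\eta\to0$. We can then choose even $n\to\infty$ with $C=o(\sqrt n)$ and $\eta\sqrt n\to0$. The lower limit of the failure probability is at least $1/2>\alpha$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $u=\alpha-2\beta$. The tail mean $\bar q_u(x)$ is the maximum of $\E[WN(x_\pi)]$ over weights $W=W(\pi)\in[0,1/u]$ with $\E W=1$. It is therefore a permutation-invariant seminorm, with $\bar q_u(\one)=0$ and $\bar q_u\leq L\|\cdot\|_1$.

After conditioning, write $\epsilon=x_\nu$ with $x$ fixed and $\nu$ a uniform permutation. Choose a subgradient $b$ of $\bar q_u$ at $x$, so that $\ip bx=\bar q_u(x)$ and $\ip b\cdot\leq\bar q_u$. Then $b$ is a contrast and $\|b\|_\infty\leq L$. Every permutation of $b$ is also dominated by $\bar q_u$, so
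\[
\bar q_u(Y)\geq\ip{b_\nu}Y=\bar q_u(\epsilon)+\ip{b_\nu}\mu .
\]
Apply \eqref{eq:var}, Chebyshev's inequality and Lemma~\ref{lem:scale}. With probability at least $1-2\beta$,
\begin{equation}\label{eq:dual}
\bar q_u(\epsilon)\leq\bar q_u(Y)+\|b\|_2\,\hs(Y)\sqrt{2/\beta}.
\end{equation}
To bound $\|b\|_2$, let $m$ be a median of the coordinates of $b$. Summation by parts and \eqref{eq:T} give
\begin{align*}
\bar q_u(Y)\geq\ip{b^\downarrow}{Y^\downarrow}&=\sum_{k<n}(b_k^\downarrow-b^\downarrow_{k+1})T_k(Y)\\
&\geq\frac{\Delta(Y)}2\sum_{k<n}\uk\,(b_k^\downarrow-b^\downarrow_{k+1})=\frac{\Delta(Y)}2\sum_i|b_i-m| .
\end{align*}
For non-constant $Y$, it follows that $\|b\|_2^2=\sum_ib_i(b_i-m)\leq2L\bar q_u(Y)/\Delta(Y)$. So the right-hand side of \eqref{eq:dual} is at most $K'(Y)$. For constant $Y$, both vanish. Validity now follows from $q_u\leq\bar q_u$ and \eqref{eq:exact}.

For the second claim, define $\eta'$ by $(1+\eta')^2=1+\eta$. By \eqref{eq:spread},
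\[
K'(y)\leq(1+\eta')\bar q_u(y)+L\osc(y)/(\eta'\beta).
\]
Take $\gamma$ from Proposition~\ref{prop:compare} for $(\alpha,\eta')$ and set $\beta_0=\gamma/2$. Then $\bar q_u\leq\bar q_{\alpha-\gamma}$, and we apply \eqref{eq:compareES} with $x=y$ and $d=\osc(y)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corol}]
A selected interval can miss its target only if $N(\epsilon)$ exceeds the threshold.
\end{proof}

\section{Extension to residuals and to regional means}\label{sec:ext}

\subsection{Removing the signal with an arbitrary denoiser}

A strong signal inflates $q_\alpha(Y)$. By Proposition~\ref{prop:sharp}(i), this can be avoided only by using the positions of the observations. We do so by cross-fitting, in the manner of self-supervised denoising \cite{BR19}.

Split the sites into two fixed folds $F_1$ and $F_2$, each of size at least $n/3$, such as the two colors of a checkerboard. Let $\widehat\mu$ be any predictor whose coordinates in each fold depend only on the observations in the other fold. Write $\widetilde x$ for the vector $x$ centered separately within each fold, and define the residuals
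\[
r=\widetilde\epsilon+\widetilde u,\qquad u=\mu-\widehat\mu .
\]
Thus $r$ is $Y-\widehat\mu$, centered within folds. It is used only to compute the threshold. The intervals remain centered at $\ip aY$, and the selection may still use all the data.

\begin{thm}[Validity with any denoiser]\label{thm:resid}
For $\alpha\in(0,1/2)$ and $\eta>0$, there are $C$ and $n_0$, depending only on $\alpha$ and $\eta$, with the following property. For every $n\geq n_0$, every family of contrasts and every such predictor, the threshold $(1+\eta)q_\alpha(r)+CL\osc(r)$ is valid.
\end{thm}

The proof is the first paragraph of the proof of Theorem~\ref{thm:main}, with Lemma~\ref{lem:major} replaced by the following lemma for $\beta=\gamma$.

\begin{lem}\label{lem:folds}
For $\gamma,\beta\in(0,1)$, there are $C_2\geq1$ and $n_0$, depending only on $\gamma$ and $\beta$, such that $\Pr(\epsilon\preceq_{\gamma,C_2\osc(r)}r)\geq1-\beta$ for $n\geq n_0$.
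\end{lem}

\begin{proof}
Define $\lambda$ by $(1+\lambda)/(1-\lambda)=1+\gamma$. Given the noise in one fold, $u$ is fixed on the other fold and the noise there is exchangeable. Apply Lemma~\ref{lem:major} in each fold with parameters $(\lambda,\beta/8)$, and then (F1). For large $n$, with probability at least $1-\beta/2$, the vector $\widetilde\epsilon$ is a convex combination of permutations of $(1+\lambda)r+b$, where $b$ is a contrast with $\|b\|_1\leq4C_1\osc(r)$. By \eqref{eq:T}, on this event
\begin{equation}\label{eq:folds}
T_k(\widetilde\epsilon)\leq(1+\lambda)T_k(r)+2C_1\osc(r),\qquad\osc(\widetilde\epsilon)\leq(2+4C_1)\osc(r).
\end{equation}

Let $v=\epsilon^\circ-\widetilde\epsilon$, so that $\|v\|_\infty\leq(3/n)|\sum_{i\in F_1}\epsilon_i^\circ|$. By \eqref{eq:var} and Chebyshev's inequality, $\|v\|_\infty\leq3\hs(\epsilon)/\sqrt{\beta n}$ with probability at least $1-\beta/2$. Then \eqref{eq:T} and \eqref{eq:spread} give
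\begin{equation}\label{eq:v}
T_k(\pm v)\leq3\sqrt{T_k(\epsilon)\osc(\epsilon)/\beta}\leq\lambda T_k(\epsilon)+3\osc(\epsilon)/(\lambda\beta).
\end{equation}
For large $n$ we also get $\|v\|_\infty\leq\osc(\epsilon)/4$, hence $\osc(\epsilon)\leq2\osc(\widetilde\epsilon)$. Inserting these bounds and \eqref{eq:folds} into $T_k(\epsilon)\leq T_k(\widetilde\epsilon)+T_k(v)$ proves the lemma.
\end{proof}

\subsection{Regional means and comparison with the oracle}

Now let $\epsilon_1,\epsilon_2,\dots$ be i.i.d.\ and centered, with variance $\sigma^2\in(0,\infty)$. The signal, the predictor and the family $\cA$ may change arbitrarily with $n$, and $\cA$ need not consist of contrasts. Our only condition on the family is
\begin{equation}\label{eq:lindeberg}
L\max_{i\leq n}|\epsilon_i|\longrightarrow0\quad\text{in probability.}
\end{equation}
It holds for the regional means over \emph{any} family of regions with $|I|\geq\delta n$. If $\E|\epsilon_1|^p<\infty$, then $|I|\geq\delta n^{2/p}$ suffices. Let
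\[
K_n^{\rm or}=\inf\big\{t:\Pr(N(\epsilon)>t)\leq\alpha\big\}
\]
be the exact PoSI threshold of an oracle who knows the distribution of the noise.

\begin{thm}[Asymptotic coverage and oracle width]\label{thm:oracle}
Assume \eqref{eq:lindeberg}.
\begin{enumerate}[(a)]
\item If $L\osc(r)\to0$ in probability, then for every $\eta>0$,
\[
\limsup_{n\to\infty}\Pr\Big(\exists a\in\cA:\ \ip a\mu\notin\big[\ip aY\pm(1+\eta)q^*_\alpha(r)\big]\Big)\leq\alpha .
\]
\item Suppose that the prediction error $u$ satisfies one of the following conditions:
\begin{enumerate}[(i)]
\item $L\sum_i(|u_i|-\theta)_+\to0$ in probability, for every $\theta>0$;
\item $\|u\|_\infty=O_P(1)$ and $\|u\|_1=o_P(n)$, and the support of the noise is unbounded above and below.
\end{enumerate}
Then the assumption of (a) holds, and $q^*_\alpha(r)/K_n^{\rm or}\to1$ in probability. For families of contrasts, $q_\alpha(r)/K_n^{\rm or}\to1$ as well.
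\end{enumerate}
\end{thm}

With $\widehat\mu=0$, part (a) applies as soon as $L\osc(\mu)\to0$, and in particular to every bounded signal. Under the conditions of part (b), the ratio of the finite-sample threshold of Theorem~\ref{thm:resid} to the oracle threshold tends to $1+\eta$.

\begin{proof}
For sequences of random vectors, write $X\lesssim X'$ if, for every $\gamma>0$,
\[
L\max_k\big(T_k(X)-(1+\gamma)T_k(X')\big)_+\longrightarrow0\quad\text{in probability.}
\]
This relation is transitive. If $X\lesssim X'$ and $L\osc(X')=o_P(1)$, then Proposition~\ref{prop:compare}, with its $\gamma=\gamma(\alpha,\eta)$, gives
\begin{equation}\label{eq:transfer}
q^*_{\alpha-\gamma}(X)\leq(1+\eta)q^*_{\alpha+\gamma}(X')+o_P(1).
\end{equation}
Condition \eqref{eq:lindeberg} forces $L\to0$. For unit vectors $a\in\cA$, Lindeberg's theorem then gives $\ip a\epsilon\Longrightarrow\sigma\xi$. Hence $\liminf K_n^{\rm or}>0$.

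We first replace the noise distribution by a deterministic vector. By \eqref{eq:lindeberg}, there are numbers $t_n$ with $Lt_n\to0$ and $n\Pr(|\epsilon_1|>t_n)\to0$. Let $Q$ be the quantile function of $\epsilon'_1$, where $\epsilon'_i=\epsilon_i\one_{|\epsilon_i|\leq t_n}$, and let $w_k$ be the average of $Q$ over $((k-1)/n,k/n]$. Then $\osc(w)\leq2t_n$. Also $\bar w=\E\epsilon'_1=o(n^{-1/2})$ by the Cauchy--Schwarz inequality, so $N(\bar w\one)\to0$.

On an enlarged probability space, write $\epsilon'_i=Q(W_i)$ with independent uniform variables $W_i$, and take $w_i^*=w_{\lceil nW_i\rceil}-\bar w$. Monotonicity of $Q$ gives $\E\|\epsilon'-w^*-\bar w\one\|_1\leq2t_n$. Moreover, $\epsilon=\epsilon'$ with probability tending to $1$. Therefore $N(\epsilon)=N(w^*)+o_P(1)$, which implies
\begin{equation}\label{eq:oracle}
q^*_{\alpha+\gamma}(w)-o(1)\leq K_n^{\rm or}\leq q^*_{\alpha-\gamma}(w)+o(1).
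\end{equation}
The same coupling, with \eqref{eq:T} and \eqref{eq:chi}, shows that $w\lesssim\epsilon\lesssim w$.

(a) Lemma~\ref{lem:folds} gives $\epsilon\lesssim r$, hence $w\lesssim r$. By \eqref{eq:transfer} and \eqref{eq:oracle},
\begin{equation}\label{eq:lower}
K_n^{\rm or}\leq(1+\eta)q^*_\alpha(r)+o_P(1).
\end{equation}
Since $\eta$ is arbitrary and $\liminf K_n^{\rm or}>0$, we get $\Pr(K_n^{\rm or}\leq(1+\eta)q_\alpha^*(r))\to1$. This proves (a).

(b) Inequality \eqref{eq:v} holds for any $\lambda>0$, and $L\osc(\epsilon)=o_P(1)$, so $\widetilde\epsilon\lesssim\epsilon$. We now bound $T_k(\widetilde u)$. Under (i), clip $u$ at $\pm\theta$ and apply \eqref{eq:T} to the clipped part and to the remainder. This gives
\[
T_k(\widetilde u)\leq2\theta\uk+\sum_i(|u_i|-\theta)_+\leq\frac{4\theta}{\Delta(\epsilon)}T_k(\epsilon)+o_P(1/L),
\]
uniformly in $k$. Here $\Delta(\epsilon)\to\E|\epsilon_1|>0$, and $\theta$ is arbitrarily small.

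Under (ii), we have $T_k(\widetilde u)\leq\min(2\uk\|u\|_\infty,\|u\|_1)$. For every $M>0$ there is $\kappa>0$ such that, with probability tending to $1$, at least $\kappa n$ coordinates of $\epsilon^\circ$ exceed $M$ and at least $\kappa n$ are below $-M$. On this event, $T_k(\epsilon)\geq M\min(\uk,\kappa n)$ for all $k$. Letting $M$ be large, we see that $\max_{0<k<n}T_k(\widetilde u)/T_k(\epsilon)\to0$ in probability.

In both cases $r=\widetilde\epsilon+\widetilde u\lesssim\epsilon\lesssim w$. Taking $k=1$ and $k=n-1$ shows that $L\osc(r)=o_P(1)$. Finally, \eqref{eq:transfer} and \eqref{eq:oracle} give $q_\alpha^*(r)\leq(1+\eta)K_n^{\rm or}+o_P(1)$. Together with \eqref{eq:lower}, this proves the convergence of the ratio. For contrasts, Proposition~\ref{prop:compare} allows $q^*_\alpha(r)$ to be replaced by $q_\alpha(r)$ in both bounds.
\end{proof}

\begin{rem}
Gaussian calibration cannot achieve this generality, even with $\sigma$ known. For even $n$, consider the regions made of the first $n/2$ sites and of any $k=\lfloor n^{3/4}\rfloor$ other sites. Under Gaussian noise, $N(\epsilon)=O_P(n^{1/4}\sqrt{\log n})$. Now take symmetric noise with $\Pr(\epsilon_1>t)\sim t^{-3}$. For some $c>0$, with probability tending to $1$, at least $k$ of the last $n/2$ coordinates exceed $c(n/k)^{1/3}$. So $N(\epsilon)$ is at least of order $n^{1/3}$. Intervals calibrated on Gaussian noise then have simultaneous coverage tending to zero, even after multiplication by any fixed factor. Theorem~\ref{thm:oracle} applies to this family and this noise.
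\end{rem}

\section{Conclusion}

A single noisy observation of an arbitrary signal carries enough information about exchangeable noise to calibrate simultaneous intervals over any family of contrasts. When no observation is influential, the permutation quantile is, to first order, the smallest valid symmetric threshold. Cross-fitting keeps the finite-sample guarantee, and recovers the oracle width when the denoiser is accurate. No limiting process has to be identified: the only computation required is the scan itself, on resampled data. This scan may of course be expensive for complex families.

Two questions remain open. The first is the size of the best constant in Theorem~\ref{thm:main}. It is at least of order $1/\eta$, and we do not know whether a polynomial in $1/\eta$ suffices. The second concerns spatially correlated noise, which is common in imaging. Exchangeability is essential in Lemma~\ref{lem:major}, and it would be useful to know which weaker invariances still allow the observations to dominate the noise.

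\end{document}
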